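# REWEIGHTING WITHOUT OVERFITTING: MULTISCALE GROUP DRO BEATS ERM BY A POLYNOMIAL FACTOR IN THE KERNEL REGIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a wide network is trained to a small training error, reweighting algorithms return essentially the same model as empirical risk minimization (ERM). This has been read as evidence that reweighting cannot improve worst-group performance. We prove that with an $L_2$ penalty it can improve it by a power of the sample size, even for a well-specified model. Our algorithm is a convex variant of Group DRO whose groups are the dyadic cubes of the input space, each with a baseline loss and a cap on its weight. It uses no group labels and no validation data. Up to a logarithmic factor, one trained model attains the minimax rate on all subpopulations in the interior of the data at once, each at its own sample size and Besov smoothness. When the smoothness is spatially inhomogeneous, ERM and importance weighting are polynomially slower, with any penalty or stopping time. The result holds for the kernels of ReLU networks of every depth and input dimension. For these kernels the two rates approach $n^{-2/3}$ and $n^{-1/2}$ as the dimension grows.

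## 1 INTRODUCTION

A model that is accurate on average can fail on a small subpopulation. The usual remedy is to reweight the training samples, either once, as in importance weighting (IW; Shimodaira, 2000), or throughout training, as in Group DRO (Sagawa et al., 2020).

Anonymous (2021) showed that for overparameterized models this remedy can do nothing at all. Linear models and wide networks converge to the ERM interpolator under any weights with positive limits. With an $L_2$ penalty they stay close to it whenever the training error is small. Zhai et al. (2023) extended this to classification, and concluded that progress requires other loss functions or methods other than reweighting.

These theorems say nothing about a penalty that is large enough to matter, which is the regime recommended in practice. There the reweighted model differs from the ERM model, but is it better than ERM with a well-chosen penalty of its own? For well-specified models the evidence points the other way. Unweighted likelihood is asymptotically optimal (Shimodaira, 2000), and unweighted kernel ridge regression is minimax optimal over a Hilbert ball under bounded covariate shift (Ma et al., 2023).

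In this work we show that reweighting can be polynomially better, and as good as any learning algorithm up to a logarithmic factor. We study *multiscale Group DRO*, which is gradient descent on a reweighted squared loss with an $L_2$ penalty. Consider a group with about $m$ samples, near which the target belongs to the Besov space $B^\alpha_{p,\infty}$. We prove that the error on this group is

$$\tilde O\big(m^{-2\alpha/(2\alpha+d)}\big),$$

simultaneously for all such groups, none of which is known to the algorithm. This is the minimax rate. For ERM, IW and all other weights that ignore the labels, $\alpha$ must be replaced by $\alpha-d(1/p-1/2)$.

There are two consequences. (i) The limitation found in earlier work belongs to interpolation, and is not shared by reweighting algorithms as a class. (ii) Spatial adaptivity, a standard argument for feature learning over kernel methods, is available to a network whose features never move.

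### 1.1 Related work

**When reweighting helps.** Wang et al. (2022) restore the effect of weights by changing the tail of the loss. Zhou et al. (2022) show that weights which remove spurious features exist at the population level for linear models. Zhao & Thrampoulidis (2026) analyze the benefit of reweighting early in training. To our knowledge, no DRO method has been shown to make a wide network minimax optimal on a class where ERM and IW lose a polynomial factor. Subtracting a baseline from each group's loss is due to Oren et al. (2019) and Sagawa et al. (2020); see also Agarwal & Zhang (2022). Hierarchies of overlapping groups appear in multi-group learning (Deng & Hsu, 2024).

**Spatial adaptivity.** Donoho & Johnstone (1998) showed that estimators linear in the labels are suboptimal on Besov balls with $p<2$. Lepski et al. (1997) closed the gap with a variable bandwidth, and our passage from a pointwise bound to an integrated one follows theirs. Suzuki (2019) and Zhang & Wang (2023) used this gap to separate deep networks from kernel methods. Our lower bound adapts the argument of this line of work.

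**Multiscale estimators.** The closest algorithm is that of Davies & Meise (2008), who raise the sample weights of a smoothing spline until its residuals pass a multiscale test. The closest analysis is that of Grasmair et al. (2018), who, following Nemirovski, minimize a Sobolev norm subject to bounds on local sums of residuals. Our setting adds two difficulties. A DRO objective sees only local *losses*, which a model can lower by fitting noise. Moreover, the norm induced by a network is in general nonlocal. We handle both with a weighted energy estimate in the style of Agmon (1982).

## 2 PRELIMINARIES

The inputs $x_1,\dots,x_n$ are i.i.d. from a distribution $P$ on the unit ball $\mathcal X\subset\mathbb R^d$, and $y_i=f^*(x_i)+\xi_i$. We use the loss $\frac12(\hat y-y)^2$. The error of a model on a group $D\subset\mathcal X$ is

$$\mathrm{Err}_D(f)=\int_D (f-f^*)^2\,dx. \tag{1}$$

This is equivalent to the excess risk on the group whenever the conditional density of the group lies between two positive constants.

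### 2.1 Kernel models

An infinitely wide network is a linear model with a kernel $\Theta$ (Jacot et al., 2018). We identify $\theta-\theta^{(0)}$ with a function $f$ in the corresponding Hilbert space $\mathcal H$, and start from $f^{(0)}=0$.

Write $\langle z\rangle=(1+|z|^2)^{1/2}$. A *pseudodifferential operator of order $k$* is one whose symbol satisfies $|\partial_x^\beta\partial_\zeta^{\beta'}a(x,\zeta)|\le C_{\beta\beta'}\langle\zeta\rangle^{k-|\beta'|}$ for all multi-indices $\beta,\beta'$.

**Assumption 1.** *For some $s>d/2$, $\Theta$ is the restriction to $\mathcal X\times\mathcal X$ of the reproducing kernel of $\mathcal H=H^s(\mathbb R^d)$ under an equivalent inner product $\langle u,v\rangle_{\mathcal H}=\int(\mathcal Lu)v$, where $\mathcal L$ is a pseudodifferential operator of order $2s$.*

Matérn and Laplace kernels satisfy this with $\mathcal L=(1-\Delta)^s$. Section 3.2 verifies it for ReLU networks.

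**Assumption 2.** *$\|f^*\|_{\mathcal H}\le1$. Given the inputs, the $\xi_i$ are independent, centered and $\sigma$-sub-Gaussian.*

The noise may depend on the input, so binary labels are allowed.

### 2.2 Multiscale Group DRO

Let $J=\lceil\log_2n\rceil$ and $\tau=\log^4n$. A *cell* is a dyadic cube $Q$ of side $r_Q\in\{1,\frac12,\dots,2^{-J}\}$ that contains $n_Q\ge1$ training inputs. Let $\hat{\mathcal R}_Q(f)$ be the average training loss in $Q$, and let $\Pi$ be the polynomials of degree at most $\lceil2s\rceil$. Each cell has a *baseline* and a *cap*:

$$c_Q=\min_{\pi\in\Pi}\hat{\mathcal R}_Q(\pi)+\frac{\tau}{n_Q},\qquad \Gamma_Q=r_Q^{\,d-2s}\log n. \tag{2}$$

The objective is

$$F(f)=\max_{0\le\gamma_Q\le\Gamma_Q}\ \sum_Q\Big[\gamma_Q\big(\hat{\mathcal R}_Q(f)-c_Q\big)-\frac{\tau\gamma_Q^2}{2n_Q\Gamma_Q}\Big]+\frac12\|f\|_{\mathcal H}^2. \tag{3}$$

The quadratic term in $\gamma$ makes the worst-case weights continuous. They are

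$$\gamma_Q(f)=\Gamma_Q\min\Big\{1,\ \frac{n_Q}{\tau}\big(\hat{\mathcal R}_Q(f)-c_Q\big)_+\Big\}. \tag{4}$$

Gradient descent on $F$ is therefore the dynamic reweighting algorithm

$$\theta^{(t+1)}=\theta^{(t)}-\eta\Big[\sum_Q\gamma_Q(f^{(t)})\,\nabla_\theta\hat{\mathcal R}_Q(f^{(t)})+\theta^{(t)}-\theta^{(0)}\Big]. \tag{5}$$

Each sample lies in $J+1$ cells, so updating the weights costs $O(n\log n)$ operations.

The function $F$ is strongly convex, and its gradient is Lipschitz on bounded sets. Hence for sufficiently small $\eta$ the iterates converge to its unique minimizer $\hat f$. From now on $\gamma_Q$ means $\gamma_Q(\hat f)$. Unless these all vanish, $\hat f$ is an ordinary weighted ridge solution, with penalty $\mu=1/\sum_Q\gamma_Q$ and sample weights $q_i=\mu\sum_{Q\ni x_i}\gamma_Q/n_Q$ that sum to one.

## 3 TEST PERFORMANCE OF MULTISCALE GROUP DRO

We first treat kernel models and then pass to networks. The proofs are in Appendix A.

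### 3.1 Kernel models

**Definition.** Fix $\rho>0$, $\alpha$ and $p$. A nonempty Borel set $D\subset\mathcal X$ is a *regular group of size $m$* if its open $\rho$-neighborhood $U$ has two properties:

1. $P(V)\ge\frac mn\operatorname{vol}(V)$ for every Borel set $V\subset U$.
2. On $U$, the target $f^*$ agrees with some $f^\circ$ such that $\|f^\circ\|_{B^\alpha_{p,\infty}(\mathbb R^d)}\le1$.

Only a lower bound on the density is required, and $m/n$ may tend to zero. For $p<2$ the second property allows narrow spikes at unknown locations.

**Theorem 1 (Main theorem).** *Suppose Assumptions 1 and 2 hold. Let $\rho>0$, $1\le p\le2$ and*

$$s+d\Big(\frac1p-\frac12\Big)<\alpha<2s. \tag{6}$$

*There are $C$ and $n_0$, depending only on $\Theta,\sigma,\rho,\alpha,p$, such that the following holds for $n\ge n_0$. With probability at least $1-n^{-2}$, for every $m$ and every regular group $D$ of size $m$,*

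$$\mathrm{Err}_D(\hat f)\le C\,(\log n)^4\,m^{-\frac{2\alpha}{2\alpha+d}}. \tag{7}$$

Neither the algorithm nor the event in the theorem depends on $\rho,\alpha,p$. So if groups $D_1,\dots,D_K$ have different sizes $m_k$ and smoothness $\alpha_k$, the worst-group error is $\tilde O(\max_km_k^{-2\alpha_k/(2\alpha_k+d)})$.

The proof rests on the separate roles of the baseline and the cap. The baseline is high enough that $f^*$ gives every cell weight zero, so a cell with positive weight pulls the model toward $f^*$. The cap is about the weight needed to move the model at the scale of the cell, and is too small to fit the noise at much finer scales. Now fix any scale $h$. A cell of roughly that scale either has low loss or carries its full weight, and both cases control the error. Finer cells do no harm, and coarser cells add little noise. The model therefore satisfies a bias–variance bound at every point and every scale at once.

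For groups that touch the boundary of the data, or on which the target has no extra smoothness, the algorithm retains the usual rate of kernel ridge regression.

**Proposition 2.** *Let $V$ be a union of dyadic cubes of side $\rho\le 1$ on which $P$ has density at least $m/n$. On the event of Theorem 1, $\mathrm{Err}_V(\hat f)\le C(\log n)^4m^{-2s/(2s+d)}$.*

### 3.2 Kernels of ReLU networks

Consider a fully-connected network with $L\ge1$ hidden layers of width $\tilde d$ and input $\tilde x=(x,1)$:

$$x^0=\tilde x,\qquad x^{l+1}=\mathrm{ReLU}\big(W^lx^l/\sqrt{d_l}\big),\qquad f(x)=W^Lx^L/\sqrt{\tilde d}.$$

Here $d_0=d+1$, $d_l=\tilde d$ for $l\ge1$, and the hidden weights are initialized i.i.d. $\mathcal N(0,1)$. Let $\vartheta_0$ be the angle between $\tilde x$ and $\tilde x'$. Put $G_0=\cos\vartheta_0$ and

$$\cos\vartheta_{l+1}=\frac{\sin\vartheta_l+(\pi-\vartheta_l)\cos\vartheta_l}{\pi},\qquad G_{l+1}=\Big(1-\frac{\vartheta_l}{\pi}\Big)G_l+\cos\vartheta_{l+1}. \tag{8}$$

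If $W^L$ starts at zero, as in Anonymous (2021), the limiting tangent kernel is a constant multiple of $|\tilde x||\tilde x'|\cos\vartheta_L$. If $W^L$ is Gaussian, it is a constant multiple of $|\tilde x||\tilde x'|G_L$ (Cho & Saul, 2009; Jacot et al., 2018).

**Theorem 3.** *For all $d,L\ge1$, both kernels satisfy Assumption 1. The first has $s=(d+3)/2$ and the second has $s=(d+1)/2$.*

The Sobolev order of these kernels is known (Bietti & Bach, 2021). We need the additional fact that the inner product is pseudodifferential, because this limits the interaction between distant regions.

### 3.3 Wide fully-connected networks

**Theorem 4.** *Train all layers of the network above by (5), with $W^L$ initialized at zero and $s=(d+3)/2$. Fix the training set, a sufficiently small $\eta$, and $\epsilon>0$. For every sufficiently large $t$, the probability over the initialization that $\int_{\mathcal X}(f^{(t)}-\hat f)^2>\epsilon$ tends to zero as $\tilde d\to\infty$.*

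Thus the guarantee (7) carries over to sufficiently wide networks.

## 4 CAN TUNED ERM OR IMPORTANCE WEIGHTING CATCH UP?

Call an estimator *linear* if, given the inputs, it is a linear map from the labels to $L^2(D)$. Gradient descent on a kernel model is linear whenever its weights ignore the labels. The weights may depend on the inputs, the groups and the time, and the kernel, penalty and stopping time are arbitrary. To allow for tuning, we let an oracle choose the best of $N$ linear estimators after seeing their test errors.

**Theorem 5.** *Suppose Assumption 1 and (6) hold, with $1\le p\le2$, and let the noise be $\mathcal N(0,\sigma^2)$. Suppose $D$ contains a cube of side $\rho$ on which $P$ has density at most $\kappa m/n$. Let $\mathcal F$ be the intersection of the unit balls of $\mathcal H$ and $B^\alpha_{p,\infty}$, and put $\alpha'=\alpha-d(1/p-1/2)$. There is $c>0$ such that for all large $m$:*

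*(a) For every estimator $f$ there is $f^*\in\mathcal F$ such that $\mathrm{Err}_D(f)\ge c\,m^{-2\alpha/(2\alpha+d)}$ with probability at least $1/4$.*

*(b) For any linear estimators $f_1,\dots,f_N$ there is $f^*\in\mathcal F$ such that, with probability at least $1/4$,*

$$\min_{l\le N}\mathrm{Err}_D(f_l)\ge c\,N^{-3}\,m^{-\frac{2\alpha'}{2\alpha'+d}}. \tag{9}$$

Part (a) shows that (7) is optimal up to the logarithm. Part (b) gives a polynomial gap for every $p<2$, even after a search over $m^{o(1)}$ choices of group weights, penalties and stopping times. For $p=1$ and $\alpha\uparrow2s$, the exponents of $1/m$ are as follows.

| Kernel | Multiscale Group DRO (minimax) | Best possible for ERM or IW |
|---|---|---|
| Zero output layer | $\frac{2d+6}{3d+6}$ | $\frac{d+6}{2d+6}$ |
| Gaussian output layer | $\frac{2d+2}{3d+2}$ | $\frac{d+2}{2d+2}$ |
| Limit as $d\to\infty$ | $2/3$ | $1/2$ |

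## 5 CONCLUSION

A regularized DRO method can make a wide network minimax optimal, up to logarithms, on all regular groups at once, where ERM and IW lose a power of the sample size. This is consistent with the overfitting theorems, because the algorithm stops weighting a cell once its loss reaches the baseline and never aims at zero training error.

The result has limits. The constants depend on the dimension. The sharp rate requires a margin from the boundary of the data and smoothness in the range (6). Assumption 1 excludes infinitely smooth kernels. Finally, our proof uses the caps in an essential way, and we do not know whether they can be removed.

## A PROOFS

**Notation.** The constants $c,C>0$ may change from line to line, and $n$ is large. A cube $Q$ has center $x_Q$, and $3Q$ is its concentric triple. For a cell, $\langle u,v\rangle_Q=n_Q^{-1}\sum_{x_i\in Q}u(x_i)v(x_i)$, with seminorm $\|\cdot\|_Q$; we use the same notation for the vector $\xi$. Throughout, $e=\hat f-f^*$.

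### A.1 Standard facts

Let $|u|_{s,V}$ be the Sobolev–Slobodeckij seminorm of order $s$ on $V$. Its square is superadditive over disjoint sets. Put $[u]_Q=r_Q^{s-d/2}|u|_{s,Q}$.

For a dyadic $h\le1$, the letters $B,B'$ range over all dyadic cubes of side $h$ in $\mathbb R^d$. Define

$$\|u\|_h^2=h^{-d}\!\int u^2+h^{2s-d}|u|_{s,\mathbb R^d}^2,\qquad N_B(u)^2=h^{-d}\!\int_{3B}u^2+h^{2s-d}|u|_{s,3B}^2.$$

Let $\{\chi_B\}$ be a smooth partition of unity, obtained by scaling and translating one function, with $\operatorname{supp}\chi_B\subset2B$. We use four facts. The first is the usual localization of $H^s$, rescaled.

**(F1)** We have $\sum_BN_B(u)^2\asymp\|u\|_h^2$ and $\|\chi_Bu\|_h+\sup_{3B}|u|\le CN_B(u)$. If $h^{|\beta|}|\partial^\beta\omega|\le A$ on $3B$ for $|\beta|\le s+1$, then $N_B(\omega u)\le CAN_B(u)$.

**(F2)** On the unit cube, $H^s$ embeds in a Hölder space $C^\delta$ with $\delta\in(0,1)$, and $\inf_{\pi\in\Pi}\|u-\pi\|_{H^s}\le C|u|_s$ (Dupont & Scott, 1980). In particular,

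$$\mathrm{osc}_Q(u):=\inf_{\pi\in\Pi}\sup_Q|u-\pi|\le C[u]_Q.$$

**(F3)** (Frazier & Jawerth, 1985.) A function in the unit ball of $B^\alpha_{p,\infty}$ is a sum $\sum_rf_r$ over dyadic $r\le1$, where $f_r=\sum_{r_Q=r}z_Qa_Q$ and $\big(\sum_{r_Q=r}|z_Q|^p\big)^{1/p}\le Cr^{\alpha-d/p}$. Here $Q$ ranges over all dyadic cubes. The atom $a_Q$ is supported in $3Q$, and $|\partial^\beta a_Q|\le r^{-|\beta|}$ for $|\beta|\le\lceil2s\rceil+d+1$.

**(F4)** (Stein, 1993, Ch. VI, §4.) Off the diagonal, the Schwartz kernel of $\mathcal L$ is a function bounded by $C|x-x'|^{-d-2s}$.

Write $\mathfrak a(u,v)=h^{2s-d}\langle u,v\rangle_{\mathcal H}$. Assumption 1 gives

$$|\mathfrak a(u,v)|\le C\|u\|_h\|v\|_h,\qquad \mathfrak a(u,u)\ge c\|u\|_h^2-Ch^{-d}\!\int u^2. \tag{10}$$

Call $B,B'$ *neighbors* if $|x_B-x_{B'}|_\infty\le2h$. Suppose they are not, and that $u$ and $v$ are supported in $3B$ and $2B'$. Then (F4) gives

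$$|\mathfrak a(u,v)|\le C\Big\langle\frac{x_B-x_{B'}}h\Big\rangle^{-d-2s}\Big(h^{-d}\!\int|u|\Big)\Big(h^{-d}\!\int|v|\Big). \tag{11}$$

Finally, an atom of side $r$ satisfies

$$|\mathcal La_Q(x)|\le Cr^{-2s}\langle(x-x_Q)/r\rangle^{-d-2s}. \tag{12}$$

Outside $5Q$ this follows from (F4). Inside, use $|\mathcal La_Q|\le C\int\langle\zeta\rangle^{2s}|\hat a_Q(\zeta)|\,d\zeta$ and $|\hat a_Q(\zeta)|\le Cr^d\langle r\zeta\rangle^{-2s-d-1}$.

### A.2 Estimates on a single cell

**Lemma 6.** *There is a constant $C_1$ such that, with $\varepsilon_Q^2=C_1\log n/n_Q$, the following hold with probability at least $1-n^{-2}$.*

*(i) $|\langle\xi,u\rangle_Q|\le\varepsilon_Q\|u\|_Q$ for all cells $Q$ and all $u\in\Pi+\mathbb Rf^*$.*

*(ii) $|\langle\xi,u\rangle_Q|\le\varepsilon_Q(\|u\|_Q+[u]_Q)$ for all cells $Q$ and all $u\in H^s(Q)$.*

*(iii) $n_Q\ge nP(Q)/2$ for every dyadic cube with $2^{-J}\le r_Q\le1$ and $nP(Q)\ge40\log n$.*

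*Proof.* Condition on the inputs. For a positive semidefinite matrix $\Sigma$ and $z\ge1$, we have $\xi^\top\Sigma\xi\le5\sigma^2z\operatorname{tr}\Sigma$ with probability at least $1-\exp(-z)$ (Hsu et al., 2012). We apply this twice in each cell, with $z=5\log n$.

First let $\Sigma$ be the projection onto the vectors of values of $\Pi+\mathbb Rf^*$ at the inputs in $Q$. Its trace is bounded, which gives (i).

Next rescale $Q$ to the unit cube, and let $\Sigma$ be the Gram matrix of the point evaluations in $H^s$. Its trace is at most $Cn_Q$. Hence $|\langle\xi,w\rangle_Q|$ is at most $C(\log n/n_Q)^{1/2}$ times the rescaled $H^s$ norm of $w$. By (F2), $u=\pi+w$, where this norm of $w$ is at most $C[u]_Q$. Since $\|\pi\|_Q\le\|u\|_Q+C[u]_Q$, we obtain (ii) after enlarging $C_1$.

By Chernoff's bound, (iii) fails for a given cube with probability at most $n^{-5}$. There are at most $3n(J+1)$ events in total. ∎

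We work on this event from now on. Put $T=\tau/(C_1\log n)$, so that $\tau/n_Q=T\varepsilon_Q^2$ and $T\asymp\log^3n$. The optimality condition for $\hat f$ is

$$\langle\hat f,v\rangle_{\mathcal H}+\sum_Q\gamma_Q\langle e-\xi,v\rangle_Q=0\qquad\text{for all }v\in\mathcal H. \tag{13}$$

**Lemma 7.** *Every cell with $\gamma_Q>0$ satisfies*

$$T\varepsilon_Q^2\le2\|e\|_Q^2+2[e]_Q^2/T. \tag{14}$$

*Every cell satisfies*

$$\|e\|_Q^2\le\frac{\gamma_Q}{\Gamma_Q}\|e\|_Q^2+\frac{12\tau}{n_Q}+4\,\mathrm{osc}_Q(f^*)^2+4\varepsilon_Q[e]_Q. \tag{15}$$

*Moreover,*

$$\|e\|_{\mathcal H}\le1,\qquad\sum_Q\gamma_Q\|e\|_Q^2\le1. \tag{16}$$

*Proof.* We drop the subscript $Q$. Let

$$\Delta=\hat{\mathcal R}(\hat f)-\hat{\mathcal R}(f^*)=\tfrac12\|e\|^2-\langle\xi,e\rangle.$$

The same identity for a polynomial, together with Lemma 6(i), gives

$$-\tfrac12\varepsilon^2\le\min_\pi\hat{\mathcal R}(\pi)-\hat{\mathcal R}(f^*)\le\mathrm{osc}(f^*)^2+\tfrac12\varepsilon^2.$$

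If $\gamma>0$, then (2) and (4) imply $\Delta\ge(T-\frac12)\varepsilon^2$. On the other hand, Lemma 6(ii) gives

$$\Delta\le\|e\|^2+\tfrac12\varepsilon^2+\tfrac14T\varepsilon^2+[e]^2/T.$$

These prove (14) for $T\ge4$.

If $\gamma=\Gamma$, then (15) is trivial. Otherwise (4) implies $\Delta\le(2T+\frac12)\varepsilon^2+\mathrm{osc}(f^*)^2$. Lemma 6(ii) gives $\Delta\ge\frac14\|e\|^2-\varepsilon^2-\varepsilon[e]$, and (15) follows.

Finally, when $\gamma>0$ we have $\langle e-\xi,e\rangle=\frac12\|e\|^2+\Delta\ge\frac12\|e\|^2$. Taking $v=e$ in (13) yields

$$\|e\|_{\mathcal H}^2+\tfrac12\sum_Q\gamma_Q\|e\|_Q^2\le-\langle f^*,e\rangle_{\mathcal H}\le\|e\|_{\mathcal H},$$

which proves (16). ∎

In particular $\sup|e|\le C$, and $N_B(e)\le C$ at every scale.

**Lemma 8.** *Let $M$ be a sufficiently large power of two. Split a dyadic cube $B$ of side $h$ into $M^d$ equal cubes $Q$, and suppose that all of them are cells. Then, with $C$ independent of $M$,*

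$$h^{-d}\!\int_Be^2\le4M^{-d}\sum_Q\|e\|_Q^2+CM^{-2\delta}[e]_B^2. \tag{17}$$

*Proof.* By the Hölder embedding in (F2), every $x\in Q$ satisfies

$$e(x)^2\le2\|e\|_Q^2+CM^{-2\delta}\Big(h^{-d}\!\int_Be^2+[e]_B^2\Big).$$

Average over $B$, and absorb the integral into the left side. ∎

We will use this lemma when $P$ has density at least $m/n$ on $B$, with $m\le Cn$ and $mh^d\ge\log^2n$. For fixed $M$ and large $n$ we then have $h/M\ge2^{-J}$, and Lemma 6(iii) gives

$$n_B\ge mh^d/2,\qquad n_Q\ge m(h/M)^d/2. \tag{18}$$

### A.3 Proof of Theorem 1

We measure the bias at scale $h$ by the seminorms

$$\beta_B(f)=\mathrm{osc}_B(f)+\sup\{|\mathfrak a(f,w)|:\operatorname{supp}w\subset2B,\ \|w\|_h\le1\}.$$

Since $\|w\|_{\mathcal H}\le Ch^{d/2-s}\|w\|_h$, they satisfy $\beta_B(f)\le C\|f\|_{\mathcal H}$. Fix $\nu$ with $d<\nu<2s$, and define

$$b_h(x)=\sum_B\langle(x-x_B)/h\rangle^{-\nu}\beta_B(f^\circ).$$

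**Lemma 9.** *We have $\|f^\circ\|_{\mathcal H}\le C$ and $\|b_h\|_{L^p(\mathbb R^d)}\le Ch^\alpha$.*

*Proof.* Decompose $f^\circ$ by (F3). The atoms of one side $r$ have bounded overlap. So (F1) at scale $r$ and $p\le2$ give, for any subfamily of them and any $r\le h$,

$$\Big\|\sum z_Qa_Q\Big\|_h\le(h/r)^{s-d/2}\Big\|\sum z_Qa_Q\Big\|_r\le C(h/r)^{s-d/2}\Big(\sum|z_Q|^p\Big)^{1/p}. \tag{19}$$

With $h=1$, this and (6) show that $\sum_rf_r$ converges in $\mathcal H$ and has bounded norm.

Let $A_r=(h^d\sum_B\beta_B(f_r)^p)^{1/p}$. As $\nu>d$, Young's inequality gives $\|b_h\|_{L^p}\le C\sum_rA_r$.

For $r\le h$, let $f_{r,B'}$ be the part of $f_r$ with $Q\subset B'$. It is supported in $3B'$. By (F1), (10) and (11),

$$\beta_B(f_{r,B'})\le C\langle(x_B-x_{B'})/h\rangle^{-d-2s}\|f_{r,B'}\|_h.$$

Young's inequality and (19) give

$$A_r\le Ch^{d/p}(h/r)^{s-d/2}r^{\alpha-d/p}=Ch^\alpha(r/h)^{\alpha-s-d(1/p-1/2)}.$$

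For $r>h$, (12) and Taylor's theorem give

$$\beta_B(f_r)\le C(h/r)^{2s}\sum_{r_Q=r}|z_Q|\langle(x_B-x_Q)/r\rangle^{-d-2s}.$$

Hence $A_r\le C(h/r)^{2s}r^\alpha=Ch^\alpha(h/r)^{2s-\alpha}$. By (6), both series are geometric and sum to at most $Ch^\alpha$. ∎

The next lemma is the core of the proof.

**Lemma 10 (A bound at every point and scale).** *For every $x_0\in D$ and every dyadic $h\le1$,*

$$e(x_0)^2\le C\tau\Big(\frac1{mh^d}+h^{2\alpha}\Big)+Cb_h(x_0)^2. \tag{20}$$

*Proof.* Since $e$ is bounded, we may assume $h\le\rho/(8\sqrt d)$ and $mh^d\ge\log^2n$. Also $m\le n/\operatorname{vol}(U)\le Cn$. Write $v^2=(mh^d)^{-1}+h^{2\alpha}$.

Call $B$ *near* if $|x_B-x_0|\le\rho/2$, and *far* otherwise. For a near cube, $3B$ is at distance at least $\rho/4$ from the complement of $U$, and (18) applies.

**Step 1: the test function.** Let $\bar h=h^{1-\alpha/(2s)}$ and $\nu'=\alpha/(1-\alpha/(2s))$. Then $\bar h\ge h$ and $(h/\bar h)^{2s}=\bar h^{\nu'}=h^\alpha$. For a constant $R\ge1$ to be fixed in Step 2, define

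$$\varphi(x)=\Big\langle\frac{x-x_0}{Rh}\Big\rangle^{-\nu}\Big\langle\frac{x-x_0}{R\bar h}\Big\rangle^{-\nu'},\qquad\varphi_B=\varphi(x_B).$$

We have $|\partial^\beta\varphi|\le C_\beta(Rh)^{-|\beta|}\varphi$, and $\varphi\asymp\varphi_B$ on $7B$, uniformly in $R$. With constants that depend on $R$,

$$\sum_B\varphi_B^2\le C,\qquad\sum_{B\text{ far}}\varphi_B^2\le Ch^{2\alpha}. \tag{21}$$

Put $\tilde\gamma_Q=h^{2s-d}\gamma_Q$ and $N_B=N_B(e)$. Define

$$E^2=\sum_B\varphi_B^2N_B^2,\qquad E_0^2=\sum_B\varphi_B^2\,h^{-d}\!\int_Be^2,\qquad S=\sum_B\varphi_B^2\sum_{Q\subseteq B}\tilde\gamma_Q\|e\|_Q^2,$$

where $Q$ ranges over cells. These are finite, and $|e(x_0)|\le CE$. Testing (13) with $\varphi^2e$ gives

$$\mathfrak a(e,\varphi^2e)+\mathfrak a(f^*,\varphi^2e)+\sum_Q\tilde\gamma_QI_Q=0,\qquad I_Q=\langle e-\xi,\varphi^2e\rangle_Q. \tag{22}$$

We bound these terms in turn.

**Step 2: the penalty.** By (10) and (F1), $\mathfrak a(\varphi e,\varphi e)\ge cE^2-CE_0^2$, uniformly in $R$. Expand the difference as

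$$\mathfrak a(e,\varphi^2e)-\mathfrak a(\varphi e,\varphi e)=\sum_{B,B'}\big[\mathfrak a(\chi_Be,\chi_{B'}\varphi^2e)-\mathfrak a(\chi_B\varphi e,\chi_{B'}\varphi e)\big].$$

Suppose $B,B'$ are neighbors. On $7B$, the function $\varphi/\varphi_B-1$ and its rescaled derivatives are $O(1/R)$. By (F1) and (10), each of the two terms is within $CR^{-1}\varphi_B^2N_BN_{B'}$ of $\varphi_B^2\,\mathfrak a(\chi_Be,\chi_{B'}e)$. These pairs contribute at most $CE^2/R$. We fix $R$ so that this is at most $cE^2/2$.

For the other pairs, let $e_B=(h^{-d}\int_{3B}e^2)^{1/2}$, so that $\sum_B\varphi_B^2e_B^2\le CE_0^2$. By (11), their contribution is at most

$$C\sum_{B,B'}\langle(x_B-x_{B'})/h\rangle^{-d-2s}\,(\varphi_B\varphi_{B'}+\varphi_{B'}^2)\,e_Be_{B'}.$$

We split this sum into three parts.

- The part with $\varphi_B\varphi_{B'}$ is at most $CE_0^2$ by Young's inequality.
- In the part with $\varphi_{B'}^2$ and $|x_B-x_{B'}|\le\bar h$, we have $\varphi_{B'}\le C\langle(x_B-x_{B'})/h\rangle^\nu\varphi_B$. Since $\nu<2s$, this part is also at most $CE_0^2$.
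- In the remaining part we use $e_B\le C$. The sum over $B$ is then at most $C(h/\bar h)^{2s}=Ch^\alpha$, and $\sum_{B'}\varphi_{B'}^2e_{B'}\le CE$.

Therefore

$$\mathfrak a(e,\varphi^2e)\ge cE^2-CE_0^2-Ch^\alpha E. \tag{23}$$

**Step 3: the target.** Let $b^2=\sum_B\varphi_B^2\beta_B(f^*)^2$. The partition of unity and (F1) give

$$|\mathfrak a(f^*,\varphi^2e)|\le C\sum_B\varphi_B^2\beta_B(f^*)N_B\le CbE. \tag{24}$$

The function $f^*-f^\circ$ is bounded and vanishes on $U$. So (F4) gives $\beta_B(f^*-f^\circ)\le Ch^{2s}$ for near cubes. For far cubes, $\beta_B(f^*)\le C$. With (21), this yields

$$b\le C\big(b_h(x_0)+h^\alpha\big). \tag{25}$$

**Step 4: cells of side at most $h$.** Let $Q\subseteq B$ have $\gamma_Q>0$, and put $\omega=\varphi^2/\varphi_B^2$. Then $c_0\le\omega\le C$ on $B$ for a constant $c_0>0$. By Lemma 6(ii),

$$\varphi_B^{-2}I_Q\ge c_0\|e\|_Q^2-\varepsilon_Qz,\qquad z=C\|e\|_Q+[\omega e]_Q.$$

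Now use $\varepsilon_Qz\le\frac{c_0}4T\varepsilon_Q^2+z^2/(c_0T)$, and then (14). For large $n$,

$$\varphi_B^{-2}I_Q\ge\frac{c_0}4\|e\|_Q^2-\frac CT\big([e]_Q^2+[\omega e]_Q^2\big).$$

The cap gives $\tilde\gamma_Q[u]_Q^2\le(\log n)h^{2s-d}|u|_{s,Q}^2$ for any $u$. By superadditivity, the sum of these terms over the cells of one side length in $B$ is at most $(\log n)N_B(u)^2$. There are at most $J+1$ side lengths, $N_B(\omega e)\le CN_B$, and $T\asymp\log^3n$. Hence

$$\sum_{r_Q\le h}\tilde\gamma_QI_Q\ge cS-\frac C{\log n}E^2. \tag{26}$$

**Step 5: cells of side larger than $h$.** For such a cell, $I_Q=\sum_{B\subset Q}(n_B/n_Q)I_B$, where the sum runs over the cubes $B$ that are cells. Lemma 6(ii) and (F1) give $I_B\ge-C\varphi_B^2\varepsilon_BN_B$. Since $2s>d$, the caps give $\sum_{Q\supsetneq B}\tilde\gamma_Q\le C\log n$.

Using (18) for near cubes and (21) for far cubes, we find $\sum_B\varphi_B^2\varepsilon_B^2\le Cv^2\log n$. By Cauchy–Schwarz,

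$$\sum_{r_Q>h}\tilde\gamma_QI_Q\ge-C(\log n)^{3/2}vE. \tag{27}$$

Substituting (23), (24), (26) and (27) into (22), we obtain for large $n$

$$E^2+S\le C_2E_0^2+C(\sqrt\tau\,v+b)E. \tag{28}$$

**Step 6: removing $E_0$.** On each near cube, apply Lemma 8 and then (15) to its subcubes $Q$. These satisfy

$$\gamma_Q/\Gamma_Q\le\tilde\gamma_Q/\log n,\qquad\mathrm{osc}_Q(f^*)\le\beta_B(f^*),\qquad[e]_Q\le[e]_B\le N_B,$$

and their sample counts obey (18). On far cubes use $|e|\le C$ and (21). Summing with the weights $\varphi_B^2$ gives

$$E_0^2\le CM^{-2\delta}E^2+\frac{4S}{\log n}+C_M\big(\tau v^2+b^2+\sqrt\tau\,vE\big).$$

Neither $C$ nor $C_2$ depends on $M$. Choose $M$ so that $C_2CM^{-2\delta}\le\frac12$, and then $n_0$ so that $4C_2/\log n\le1$. Now (28) gives $E^2\le C(\tau v^2+b^2)$. Together with (25), this proves (20). ∎

*Completion of the proof of Theorem 1.* We may assume $m\ge1$, since $e$ is bounded. Let $h_j=2^{-j}$ and $v_j=(mh_j^d)^{-1/2}$. Let $j_0$ be the first $j\ge0$ with $v_j\ge h_j^\alpha$, so that $v_{j_0}^2\asymp m^{-2\alpha/(2\alpha+d)}$.

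By Lemma 10, for a suitable $C$ the function $Z=|e|/(C\sqrt\tau)$ satisfies $Z\le\max\{v_j,b_{h_j}\}$ on $D$ for all $j\ge j_0$. Lemma 9 and Markov's inequality give

$$\operatorname{vol}\{x\in D:Z(x)>v_j\}\le C(h_j^\alpha/v_j)^p.$$

Consequently

$$\int_DZ^2\le Cv_{j_0}^2+C\sum_{j\ge j_0}v_{j+1}^2(h_j^\alpha/v_j)^p.$$

The first term of the series is at most $Cv_{j_0}^2$. Its ratio is $2^{d-p(\alpha+d/2)}$, which is less than one by (6). This proves (7). ∎

### A.4 Proof of Proposition 2

Take a dyadic $h\asymp m^{-1/(2s+d)}$. If $h>\rho$ or $mh^d<\log^2n$, the claim follows from $|e|\le C$. Otherwise apply Lemma 8, (15) and (18) to every $B\subset V$, with $M$ fixed. Use $\mathrm{osc}_Q(f^*)\le C[f^*]_Q$ and $\varepsilon_Q[e]_Q\le\varepsilon_Q^2+[e]_Q^2$. Multiplying by $h^d$ and summing gives

$$\int_Ve^2\le Ch^{2s}\Big(\sum_Q\gamma_Q\|e\|_Q^2+|e|_{s,\mathbb R^d}^2+|f^*|_{s,\mathbb R^d}^2\Big)+\frac{C\tau}{mh^d}.$$

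The bracket is bounded by (16). ∎

### A.5 Proof of Theorem 3

**The singularity.** Write the kernel on $\mathbb R^d\times\mathbb R^d$ as $|\tilde x||\tilde x'|G(\vartheta)$, with $\vartheta=\vartheta_0$. It is smooth off the diagonal, because all the angles in (8) then lie in $(0,\pi)$.

Near zero, (8) gives $\cos\vartheta_{l+1}=1-\vartheta_l^2/2+\vartheta_l^3/(3\pi)+O(\vartheta_l^4)$. So $\vartheta_{l+1}=\vartheta_l-\vartheta_l^2/(3\pi)+\cdots$ is a convergent power series in $\vartheta_l$, and $G$ is one in $\vartheta$. The lowest odd term of $G$ is $L\vartheta^3/(3\pi)$ for the first kernel and $-L(L+1)\vartheta/(2\pi)$ for the second. Let $\lambda\in\{3,1\}$ be its degree, and put $2s=d+\lambda$.

The function $\vartheta(x,x-z)^2$ is smooth and equals $|z|_x^2+O(|z|^3)$, where $|\cdot|_x$ is a Euclidean norm depending smoothly on $x$. Near the diagonal, the kernel is therefore

$$\text{(a smooth function)}+g(x)|z|_x^\lambda+w(x,z),\qquad|\partial_x^\beta\partial_z^{\beta'}w|\le C_{\beta\beta'}|z|^{\lambda+1-|\beta'|},$$

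locally uniformly in $x$. Here $g>0$ if $\lambda=3$, and $g<0$ if $\lambda=1$.

The Fourier transform of $|z|^\lambda$ away from the origin is a positive multiple of $|\zeta|^{-d-\lambda}/\Gamma(-\lambda/2)$, which has the same sign as $g$. A dyadic decomposition in $z$ shows that $w$, after a cutoff, has a symbol of order $-2s-1$.

Choose $\chi\in C_c^\infty$ equal to one on $\mathcal X$. Let $\mathcal K_0$ be the operator of the kernel, cut off smoothly and symmetrically outside a neighborhood of $\operatorname{supp}\chi$. By the above, $\mathcal K_0$ is pseudodifferential of order $-2s$, with principal symbol at least $c|\zeta|^{-2s}$ near $\operatorname{supp}\chi$. Gårding's inequality (Taylor, 1996, Ch. 7) then states that, for $u\in H^{-s}$ supported in $\operatorname{supp}\chi$,

$$\langle\mathcal K_0u,u\rangle\ge c\|u\|_{H^{-s}}^2-C\|u\|_{H^{-s-1/2}}^2. \tag{29}$$

**Strict positivity.** The two arc-cosine functions in (8) are power series in $\cos\vartheta_l$ with nonnegative coefficients. Hence $G=\sum_jg_j\cos^j\vartheta$ with $g_j\ge0$. As $G$ has an odd term in $\vartheta$, infinitely many $g_j$ are positive, and so infinitely many of one parity are.

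Suppose $\langle\mathcal K_0u,u\rangle=0$ for some $u$ as in (29). Each term of the series is a positive semidefinite kernel. So $u$ annihilates $|\tilde x|\,\pi(\tilde x/|\tilde x|)$ for every homogeneous polynomial $\pi$ of degree $j$ with $g_j>0$. On the sphere, these span all polynomials of that parity.

Let $Y=\tilde x\tilde x^\top/|\tilde x|^2$. In the even case, $|\tilde x|u$ annihilates all polynomials in $Y$. In the odd case $u$ does, because the last coordinate of $\tilde x/|\tilde x|$ is $1/|\tilde x|$. Since $x_i=Y_{i,d+1}/Y_{d+1,d+1}$, polynomials in $Y$ approximate any smooth function of $x$, with any number of derivatives, on compact sets. Thus $u=0$.

It follows that the last term of (29) can be dropped, after decreasing $c$. Otherwise there would be unit vectors $u_k$ with $\langle\mathcal K_0u_k,u_k\rangle\to0$. A subsequence converges weakly in $H^{-s}$ and, by Rellich's theorem, strongly in $H^{-s-1/2}$. Its limit is nonzero by (29) and has zero energy, which is impossible.

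**The extension.** Define

$$\mathcal K=\chi\mathcal K_0\chi+(1-\chi)(1-\Delta)^{-s}(1-\chi).$$

This is a symmetric pseudodifferential operator of order $-2s$ with $\langle\mathcal Ku,u\rangle\asymp\|u\|_{H^{-s}}^2$. Its kernel equals $\Theta$ on $\mathcal X\times\mathcal X$.

If a pseudodifferential operator of order zero is invertible on $L^2$, then its inverse is also pseudodifferential of order zero (Beals, 1977). Applied to $(1-\Delta)^{s/2}\mathcal K(1-\Delta)^{s/2}$, this shows that $\mathcal L=\mathcal K^{-1}$ is pseudodifferential of order $2s$. The form $\int(\mathcal Lu)v$ is an equivalent inner product on $H^s$, and its reproducing kernel is the kernel of $\mathcal K$. ∎

### A.6 Proof of Theorem 4

Let $z(x;\theta)=x^L/\sqrt{\tilde d}$, so that $f=W^Lz$, and let $z_0=z(\cdot\,;\theta^{(0)})$. With probability tending to one, all hidden matrices have spectral norm at most $3\sqrt{\tilde d}$ at initialization. We work on this event.

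Fix a ball of constant radius around $\theta^{(0)}$. As ReLU is 1-Lipschitz, induction over the layers gives

$$|x^l|\le C\sqrt{\tilde d},\qquad|x^l(\theta)-x^l(\theta')|\le C|\theta-\theta'|$$

on this ball, uniformly over $\mathcal X$. The same induction bounds the Jacobian of $x^L$ by $C$, for any value in $[0,1]$ assigned to the derivative of ReLU at zero. Also $|W^L|\le C$ on the ball, because $W^L$ starts at zero. Hence, uniformly,

$$f=W^Lz_0+O(\tilde d^{-1/2}),\qquad\nabla_{W^L}f=z_0+O(\tilde d^{-1/2}),\qquad\nabla_{\mathrm{hidden}}f=O(\tilde d^{-1/2}).$$

The update (5) is a locally Lipschitz function of the parameters, outputs and gradients. By induction, for each fixed $t$, the network is within $O(\tilde d^{-1/2})$ of the $t$-th iterate of the linear model with features $z_0$.

That iterate is $\sum_iw_i\langle z_0(x_i),z_0(\cdot)\rangle$, where $w$ is a continuous function of the Gram matrix. The law of large numbers, applied layer by layer, gives $\langle z_0(x),z_0(x')\rangle\to\Theta(x,x')$ in probability. These functions are uniformly bounded. So $f^{(t)}$ converges in $L^2(\mathcal X)$, in probability, to the $t$-th iterate of the kernel model. The latter converges to $\hat f$ as $t\to\infty$. ∎

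### A.7 Proof of Theorem 5

Place $M\asymp h^{-d}$ disjoint translates $\psi_j$ of a smooth bump $\psi(\cdot/h)$ in the cube contained in $D$. By scaling,

$$\Big\|\sum_jz_j\psi_j\Big\|_{B^\alpha_{p,\infty}}\le Ch^{d/p-\alpha}|z|_p,\qquad\Big\|\sum_jz_j\psi_j\Big\|_{\mathcal H}\le Ch^{d/2-s}|z|_2.$$

**(a)** This is the classical argument. Take $h=m^{-1/(2\alpha+d)}$. For small $c_1$, the functions $c_1h^\alpha\sum_jz_j\psi_j$ with $z\in\{0,1\}^M$ belong to $\mathcal F$. The Kullback–Leibler divergence between the corresponding laws of the sample is at most $Cc_1^2mh^{2\alpha}\le Cc_1^2M$. The Varshamov–Gilbert lemma supplies $2^{M/8}$ of these functions at mutual squared distance at least $ch^{2\alpha}$. Fano's inequality gives the claim (Tsybakov, 2009, Ch. 2).

**(b)** Let $g_j=c_1h^{\alpha-d/p}\psi_j$. These belong to $\mathcal F$ by (6), and $a^2:=\int g_j^2\asymp h^{2\alpha'}$. Take $f^*=g_j$ with $j$ uniformly random.

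Condition on the inputs $X$. Call $j$ *light* if $|g_j(X)|^2\le4\kappa ma^2$, where $g_j(X)\in\mathbb R^n$ is the vector of values. By Markov's inequality, $j$ is light with overall probability at least $3/4$.

A linear estimator $A:\mathbb R^n\to L^2(D)$ has conditional expected error

$$\|Ag_j(X)-g_j\|^2+\sigma^2\|A\|_{\mathrm{HS}}^2.$$

Say that $A$ *catches* $j$ if $j$ is light and this quantity is below $a^2/4$. In that case $\|Ag_j(X)\|\ge a/2$. The vectors $g_j(X)$ are orthogonal. So if $A$ catches $k\ge1$ indices, then

$$\frac{a^2}{4\sigma^2}\ge\|A\|_{\mathrm{HS}}^2\ge\frac{k}{16\kappa m}.$$

The $N$ estimators together therefore catch at most $4\kappa Nma^2/\sigma^2$ indices. For $h=c_2(Nm)^{-1/(2\alpha'+d)}$ with $c_2$ small, this is at most $M/4$. Thus, with probability at least $1/2$ over $X$ and $j$, all $N$ conditional expected errors are at least $a^2/4$.

Given $X$ and $j$, each error is a nonnegative quadratic polynomial $Z$ in Gaussian variables. Such a polynomial satisfies $\Pr(Z\le\epsilon\,\mathbb EZ)\le C\sqrt\epsilon$ (Carbery & Wright, 2001). Take $\epsilon=(2CN)^{-2}$ and a union bound. With overall probability at least $1/4$, all $N$ errors exceed

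$$cN^{-2}a^2\ge cN^{-3}m^{-2\alpha'/(2\alpha'+d)}.$$

This probability is an average over $j$, so the same bound holds for some fixed $j$. ∎
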